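# Sums of Generalized Convex Functions: Number of Terms and Sharp Smoothness Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions of $n$ variables are sums of the components of an $(\alpha,\phi,Q)$-invex function. If the kernel $\phi$ may be chosen freely, every $C^1$ function is such a sum, with $n+1$ components satisfying the null space condition and with weights arbitrarily close to one. If $\phi(y,x)=y-x$, the components are pseudoconvex, and $n+1$ of them suffice for every $C^{1,1}$ function on a bounded open convex set. Both counts are sharp. The main results concern the $C^{1,1}$ assumption. For $n\ge2$, no weaker modulus of continuity of the gradient guarantees a representation by finitely many quasiconvex functions. For $n\ge4$, no Hölder exponent below one guarantees a representation even by a series of quasiconvex functions with summable supremum norms. The last statement fails for $n=2$.

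**Key Words.** Generalized convex functions, null space condition, sums of quasiconvex functions, Hölder continuity, lower bounds.

## 1. Introduction

Weighted sums are a basic tool of multi-objective programming, so it is useful to know how much generalized convexity survives addition. Yang (Ref. 1) placed several kinds of generalized convexity in one framework, which we use for $C^1$ functions on an open convex set $U\subset R^n$.

Let $Q\subset R^m$ be a convex cone. The function $g=(g_1,\dots,g_m)$ is $(\alpha,\phi,Q)$-invex if, for all $x,y\in U$,

$$g(y)-g(x)\in\big(\alpha_i(x,y)\langle\nabla g_i(x),\phi(y,x)\rangle\big)_{i=1}^m+Q. \tag{1}$$

Here the weights $\alpha_i$ are positive and the kernel $\phi$ satisfies $\phi(x,x)=0$. The cone $Q=R^m_+$ gives V-invexity (Ref. 2). The cone $Q=\{0\}$ gives the null space condition (Ref. 3), which becomes pseudo-linearity (Ref. 4) when $\phi(y,x)=y-x$.

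Theorem 2.2 of Ref. 1 shows that invexity is preserved by adding functions with the same kernel and the same weights. For equal weights, there is also a converse.

**Theorem 1.1.** See Ref. 5. Differentiable functions $g_1,\dots,g_m$ on $R^n$ satisfy (1) with $Q=R^m_+$, $\alpha_i=1$, and some $\phi$ if and only if every stationary point of every nonnegative linear combination of them is a global minimum of that combination.

Nonsmooth versions are studied in Ref. 6. Theorem 2.3 of Ref. 1 goes further and asserts that a convex function of the components of a null space function is invex, without requiring equal weights.

We examine what happens when the weights differ. The answer depends on whether the kernel is free or is the kernel $y-x$ used in Section 5 of Ref. 1.

(a) With a free kernel, every $C^1$ function is a sum of $n+1$ components satisfying the null space condition. In particular, Theorem 2.3 of Ref. 1 is false as stated.

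(b) With the kernel $y-x$, every $C^{1,1}$ function on a bounded $U$ is a sum of $n+1$ V-invex components. If $n\ge2$, then under any weaker modulus of continuity of the gradient, the least number of terms takes every value $1,2,\dots,\infty$. This remains so when arbitrary quasiconvex terms are allowed.

(c) Let $n\ge2$ and $\beta_n=\min\{1,(n-1)/3\}$. Some functions belong to $C^{1,\beta}$ for all $\beta<\beta_n$ and are on no ball a series of quasiconvex functions with summable supremum norms. By (b), the exponent is sharp for $n\ge4$.

Earlier work on sums of quasiconvex functions asks when the sum is again quasiconvex (Refs. 7 and 8). The positive part of (b) is a simple variant of the usual splitting into a difference of convex functions (Ref. 9). The negative part does not follow from the second-order differentiability of convex functions, because a quasiconvex function can have an arbitrary monotone profile.

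The closest results to (c) that we know come from numerical integration. Refs. 10 and 11 measure the variation of a function by decomposing it into indicators of convex sets, and bound integration errors by this variation times the discrepancy over convex sets. There are $M$-point sets whose discrepancy is of order $M^{-2/(n+1)}$, up to logarithms (Refs. 12 and 13), whereas the worst-case integration error in $C^{1,\beta}$ is at least of order $M^{-(1+\beta)/n}$. This comparison rules out general series representations for $\beta<(n-1)/(n+1)$. By Schmidt's lower bound (Ref. 14), it can give no more. Our exponent $\beta_n$ agrees with this one for $n=2$ and is larger for every $n\ge3$.

Section 2 treats the free kernel, and Section 3 treats finite sums with the kernel $y-x$. Section 4 constructs oscillating functions with small integrals over all convex sets. These are applied to series in Section 5.

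## 2. Sums under the Null Space Condition

The first construction uses the invariance of invexity under changes of variables, an observation due to Craven (Ref. 15).

**Theorem 2.1.** Let $F\in C^1(R^n)$ and $\varepsilon>0$. There is an $(\alpha,\phi,0)$-invex $C^1$ function $g:R^n\to R^{n+1}$ with $F=\sum_i g_i$, where $\alpha$ and $\phi$ are continuous and $|\alpha_i-1|<\varepsilon$.

**Proof.** Put $m=n+1$ and $\mathbf 1=(1,\dots,1)\in R^m$, and fix $0<\delta<1$. Choose a smooth nondecreasing function $\rho\ge1$ with $\rho(|x|^2)\ge|\nabla F(x)|/\delta$. The map $u(x)=\rho(|x|^2)x$ is a diffeomorphism of $R^n$. Its derivative is symmetric, with eigenvalues at least $\rho(|x|^2)$. Hence $G=F\circ u^{-1}$ satisfies $|\nabla G|\le\delta$.

Let $A$ be an $m\times n$ matrix with $A^TA=I$ and $A^T\mathbf 1=0$. Define

$$\Gamma(z)=Az+G(z)\mathbf 1/m,\qquad g=\Gamma\circ u.$$

Then $\sum_i g_i=F$. Since $A^T\Gamma'(z)=I$, the range of $\Gamma'(z)$ is a hyperplane. Its normal is $v=\mathbf 1-A\nabla G(z)$, and $v_i\ge1-\delta$.

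For $x\ne y$, put $z=u(x)$, $z'=u(y)$, and $d=g(y)-g(x)$. Then $|d|\ge|z'-z|$ and

$$E:=\langle v,d\rangle=G(z')-G(z)-\langle\nabla G(z),z'-z\rangle.$$

Define the weights by

$$\frac1{\alpha_i(x,y)}=1-\frac{E\,d_i}{\sum_jv_jd_j^2}.$$

We have

$$|1/\alpha_i-1|\le\frac{|E|}{(1-\delta)|z'-z|}\le\frac{2\delta}{1-\delta}.$$

For small $\delta$, the weights are therefore positive and within $\varepsilon$ of one. The middle expression tends to zero as $(x,y)$ approaches a point of the diagonal, so $\alpha_i(x,x)=1$ gives a continuous extension.

The vector $\tilde d=(d_i/\alpha_i)_i$ is orthogonal to $v$, so $\tilde d=\Gamma'(z)A^T\tilde d$. Thus (1) holds with $Q=\{0\}$ and the continuous kernel $\phi(y,x)=u'(x)^{-1}A^T\tilde d$. □

**Remark 2.1.** Let $F$ have a stationary point $a$ which is not a global minimum, and take $g$ from Theorem 2.1.

(i) The linear map $h(y)=(\sum_i y_i)\mathbf 1$ gives $h\circ g=F\mathbf 1$, which is not V-invex for any weights and kernel. This contradicts Theorem 2.3 of Ref. 1. The proof given there is valid for equal weights. Theorem 2.1 shows that approximate equality is not enough, either in that composition rule or in the sum rule.

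(ii) Order $R^m$ by the cone $P=\{y:\sum_i y_i\ge0\}$. The vector $g'(a)\phi(y,a)$ has coordinate sum zero, so it never lies in $-\operatorname{int}P$. Thus $a$ solves the generalized vector variational inequality of Ref. 1, but it is not a weak minimum. Theorem 3.2 of Ref. 1 therefore also needs a restriction on the cone or on the weights.

With fewer components, part of the composition rule survives.

**Theorem 2.2.** Let $m\le n$, let $g:R^n\to R^m$ be $C^1$ and $(\alpha,\phi,0)$-invex, and let $h:R^m\to R$ be convex and differentiable. If $a$ is a strict local minimum of $h\circ g$, then $\nabla h(g(a))=0$, and so $a$ is a global minimum. In particular, $|x|^2$ is not the sum of the components of such a function $g$.

**Proof.** Suppose that $g'(a)$ has rank less than $m$. Choose a basis $\nabla g_i(a)$, $i\in I$, of its row space. Since $|I|<n$, the implicit function theorem gives points $y\ne a$, arbitrarily near $a$, with $g_i(y)=g_i(a)$ for $i\in I$. By (1), $\phi(y,a)$ is orthogonal to this basis, and hence to every $\nabla g_i(a)$. Using (1) again, we get $g(y)=g(a)$, contrary to strictness.

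So $g'(a)$ has rank $m$, and the chain rule gives $\nabla h(g(a))=0$. This is impossible for $h(y)=\sum_i y_i$. □

## 3. Finite Sums of Quasiconvex Functions

We now fix the kernel $y-x$. A real-valued function $q$ is quasiconvex if all the sets $\{q<s\}$ are convex. No continuity is assumed unless it is stated.

**Example 3.1.** Pseudoconvexity. The inequality

$$g_i(y)-g_i(x)\ge\alpha_i\langle\nabla g_i(x),y-x\rangle$$

has a solution $\alpha_i>0$ exactly when the inner product is negative if $g_i(y)<g_i(x)$ and nonpositive if $g_i(y)=g_i(x)$. The first requirement, for all $x,y$, is pseudoconvexity. It implies quasiconvexity (Ref. 16), and hence the second requirement. Thus $g$ is $(\alpha,y-x,R^m_+)$-invex for some $\alpha$ if and only if each component is pseudoconvex.

**Example 3.2.** If $\psi\in C^1$ has a nonvanishing derivative on an interval, then $\psi(\langle e,x\rangle)$ is pseudo-linear, by the mean value theorem.

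**Theorem 3.1.** Let $U\subset R^n$ be nonempty, bounded, open, and convex. Every function with Lipschitz gradient on $U$ is a sum of $n+1$ pseudoconvex $C^1$ functions. For $a\in U$, the function $-|x-a|^2$ is not a sum of $n$ continuous quasiconvex functions.

**Proof.** Let $L>0$ be a Lipschitz constant of $\nabla F$, and let $|x_j|<b$ on $U$. The functions $g_j=-(L/2)(x_j+b)^2$, $j\le n$, are pseudo-linear, and $F-\sum_{j\le n}g_j$ is convex.

Next, let $q_1,\dots,q_n$ be continuous and quasiconvex. Separating $a$ from the open convex set $\{q_i<q_i(a)\}$ gives $v_i\ne0$ such that $q_i(x)\ge q_i(a)$ whenever $\langle v_i,x-a\rangle\ge0$. These $n$ half-spaces have a common ray starting at $a$. Hence $\sum_i q_i$ has no strict local maximum at $a$. □

For the lower bound, we need two lemmas. Let $q$ be quasiconvex on an open ball $B$, and put $C_s=\{q<s\}$. Call a unit vector $\nu$ a *normal of $q$ at $x\in B$* if, for some $s$,

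$$x\in\operatorname{cl}C_s,\qquad\langle\nu,y-x\rangle\le0,\quad\forall y\in C_s.$$

By convexity, this notion is unchanged when $B$ is replaced by a smaller ball containing $x$. The sets $C_s$ are nested, so normals $\nu$ at $x$ and $\nu'$ at $x'$ satisfy

$$\langle\nu,x'-x\rangle\le0\quad\text{or}\quad\langle\nu',x-x'\rangle\le0. \tag{2}$$

The first lemma is related to the continuity properties of normal cones in Ref. 17.

**Lemma 3.1.** For every $\delta>0$, there are a ball $B'\subset B$ and a unit vector $v$ such that $q$ is bounded on $B'$ and all its normals at points of $B'$ lie within $\delta$ of $v$.

**Proof.** On a cube, $q$ is bounded above by its largest value at a vertex. If $s$ is a value of $q$ on a ball, the convex set $C_s$ does not contain that ball and so is not dense in it. Thus $q\ge s$ on a smaller ball, and we may assume that $q$ is bounded.

Cover the unit sphere by finitely many sets $A_j$ of diameter at most $\delta/10$. Let $E_j$ be the set of points having a normal in $A_j$. After shrinking the ball finitely many times, each $E_j$ is either dense in it or disjoint from it.

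Suppose that $E_j$ and $E_k$ are dense and that $v\in A_j$, $v'\in A_k$ satisfy $|v-v'|>\delta/2$. Put $u=(v-v')/|v-v'|$. Then $\langle\nu,u\rangle>\delta/10$ on $A_j$ and $\langle\nu,u\rangle<-\delta/10$ on $A_k$. Choose $x\in E_j$ and $x'\in E_k$ so that the direction of $x'-x$ is within $\delta/10$ of $u$. This contradicts (2). Hence any two normals in the final ball are within $\delta/2$ of each other. □

Next, we integrate over hyperplanes, a standard way of isolating the direction of a singularity (compare Ref. 18). For a unit vector $e$ and $0\le\chi\in C_c^\infty(B)$, put

$$\mathcal R_eq(t)=\int_{\langle e,x\rangle=t}\chi q\,d\sigma,$$

where $\sigma$ denotes surface measure.

**Lemma 3.2.** Let $n\ge2$, and let $q$ be bounded and quasiconvex on $B$. Suppose that a unit vector $u\perp e$ and a number $\delta>0$ satisfy $\langle\nu,u\rangle\ge\delta$ for all normals $\nu$ of $q$ in $B$. Then $\mathcal R_eq(t)+Kt^2$ is convex for some $K$.

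**Proof.** Use orthonormal coordinates $(t,y,z)$, with $t$ along $e$ and $z$ along $u$. Suppose first that $C_s$ is neither empty nor $B$. It has an interior point, since otherwise two opposite vectors would both be normals.

A segment from this point to any $x\in B\setminus\operatorname{cl}C_s$ crosses $\partial C_s$ inside $B$, and a supporting half-space at the crossing point excludes $x$. Consequently,

$$B\cap\operatorname{cl}C_s=B\cap\{z\le c_s(t,y)\},$$

where $c_s$ is an infimum of affine functions $\ell$ with $|\nabla\ell|\le1/\delta$. On each line parallel to $u$, the sets $C_s$ and $B\cap\{z<c_s\}$ differ by at most one point.

Let

$$W(t,y,z)=\int_{-\infty}^z\chi(t,y,z')\,dz'.$$

This function is nondecreasing in $z$ and has bounded second derivatives. Hence

$$W(t,y,c_s(t,y))=\inf_\ell W(t,y,\ell(t,y)),$$

and the functions on the right have uniformly bounded second derivatives in $t$. An infimum of concave functions is concave. Integrating over the bounded range of $y$, we find that

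$$\mathcal R_e1_{C_s}(t)-K_0t^2$$

is concave, with $K_0$ independent of $s$. After increasing $K_0$, this also holds when $C_s$ is empty or equals $B$. Finally, if $|q|\le M$, then

$$q=M-\int_{-M}^M1_{C_s}\,ds. \tag{3}$$

The conclusion follows from Fubini's theorem and the smoothness of $\mathcal R_e1$. □

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Either $\omega(t)=O(t)$, which is the case of Theorem 3.1, or $\omega(t)/t\to\infty$ as $t\to0$.

**Theorem 3.2.** Let $n\ge2$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. For each $k\in\{1,2,\dots,\infty\}$, there is $F_k\in C^1(R^n)$ such that:

(i) $|\nabla F_k(x)-\nabla F_k(y)|\le\omega(|x-y|)$ for all $x,y$;

(ii) if $k$ is finite, $F_k$ is a sum of $k$ pseudo-linear functions;

(iii) on no open ball is $F_k$ a linear combination of fewer than $k$ quasiconvex functions.

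**Proof.** Consider the Banach space of bounded functions on $R$ with modulus of continuity $O(\omega)$. The functions $\omega(1/\lambda)\sin\lambda t$, $\lambda\ge1$, are bounded in this space, while their variation on any fixed interval tends to infinity. Apply the Banach–Steinhaus theorem for each rational interval, and then Baire's theorem. This gives an element with infinite variation on every interval.

After scaling it, adding a constant, and integrating, we obtain $\psi\in C^1(R)$ such that $\psi'\ge1$ is bounded, has modulus $\omega$, and has infinite variation on every interval. Put

$$e_j=(\cos(1/j),\sin(1/j),0,\dots,0),\qquad F_k(x)=\sum_{j=1}^k2^{-j}\psi(\langle e_j,x\rangle).$$

Then (i) and (ii) hold.

Suppose that $F_k=\sum_{i=1}^mc_iq_i$ on a ball, with $m<k$ and each $q_i$ quasiconvex. Choose $\delta>0$ so that the vectors $\pm e_1,\dots,\pm e_{m+1}$ are more than $6\delta$ apart. Applying Lemma 3.1 successively, we may assume that each $q_i$ is bounded and has all its normals within $\delta$ of a unit vector $v_i$.

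For some $j\le m+1$, every $v_i$ is at distance more than $3\delta$ from both $e_j$ and $-e_j$. The projection of $v_i$ onto $e_j^\perp$ then has length at least $3\delta/\sqrt2>2\delta$. So Lemma 3.2 applies to $q_i$, with $e=e_j$ and $u$ along this projection. Fix a nonzero $\chi$. It follows that $\mathcal R_{e_j}F_k$ is a difference of convex functions.

For $l\ne j$, use linear coordinates beginning with $\langle e_j,x\rangle$ and $\langle e_l,x\rangle$. In $\mathcal R_{e_j}[\psi(\langle e_l,\cdot\rangle)]$, derivatives in $t$ then fall only on $\chi$, so this function is smooth. Its derivatives of each order are bounded uniformly in $l$, because the other directions stay a positive distance from $\pm e_j$. Therefore, also for $k=\infty$,

$$\mathcal R_{e_j}F_k=2^{-j}\psi\cdot\mathcal R_{e_j}1+\text{a smooth function}.$$

The derivative of the left side has locally bounded variation. Hence so does $\psi'$ on an interval where $\mathcal R_{e_j}1>0$, a contradiction. □

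**Remark 3.1.** By Theorem 2.1, each $F_k$ is a sum of $n+1$ components satisfying the null space condition. Already in the plane, three components with a free kernel can thus represent a function which no finite number of quasiconvex functions can represent.

## 4. Oscillating Functions and Convex Sets

An infinite family of quasiconvex functions can have normals near every direction in every ball, so the preceding argument does not apply to series. Instead, we construct waves to which every convex surface is rarely tangent.

Let $n\ge2$. We write $a\lesssim b$ if $a\le Kb$, where $K$ depends only on $n$ and on the parameter $\varepsilon$ and cutoff functions fixed below. Let $N\ge2$ be a power of two, and put

$$\tau=1/N,\qquad r=\tau^2,\qquad\mathcal T=\{\tau,2\tau,4\tau,\dots,1\}.$$

Divide $[0,1)^n$ into half-open cubes $J$ of side $r$. For unit vectors $e,\nu$, let

$$\gamma(e,\nu)=|e-\langle e,\nu\rangle\nu|.$$

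This equals the distance from $\nu$ to the line spanned by $e$, so it is 1-Lipschitz in $\nu$.

**Lemma 4.1.** There are unit vectors $e_J$ with the following property. For every $t\in\mathcal T$, $x\in R^n$, and unit vector $\nu$, the number of cubes $J$ which satisfy $\gamma(e_J,\nu)\le2t$ and meet

$$\{y:|y-x|\le r/t,\ |\langle y-x,\nu\rangle|\le r\} \tag{4}$$

is $\lesssim\log N$.

**Proof.** Choose the $e_J$ independently and uniformly on the sphere. Fix $(t,x,\nu)$, and enlarge the three bounds $2t$, $r/t$, $r$ to $3t$, $3r/t$, $3r$. By volume comparison, the enlarged set meets $\lesssim t^{1-n}$ cubes. Each satisfies the angular condition with probability $\lesssim t^{n-1}$.

The resulting count $Y$ is a sum of independent indicators with bounded mean. Hence $\mathbb E\exp Y\lesssim1$, and $\Pr(Y>K\log N)\lesssim N^{-K}$.

Only points $x$ within distance one of the unit cube matter. Take $r$-nets for these points and for $\nu$. The number of triples $(t,x,\nu)$ from the nets is bounded by a power of $N$. For large $K$, some choice of the $e_J$ therefore satisfies $Y\le K\log N$ for all of them. The original conditions for any triple imply the enlarged conditions for a neighboring net triple. □

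Fix these vectors. Let $C\subset[-1,2]^n$ be a convex body with smooth boundary $\Sigma$. Denote its outer unit normal by $\nu(x)$ and the sum of its principal curvatures by $H(x)\ge0$. Put

$$E_t=\bigcup_J\{x\in\Sigma\cap J:\gamma(e_J,\nu(x))\le t\}.$$

We estimate these sets by covering a parallel surface, a device used by Dudley (Ref. 19). We use two standard facts (Ref. 20). Surface area is monotone under inclusion of convex bodies. Also, the volume and surface area of the outer parallel body at distance $s$ are polynomials in $s$, whose coefficients are uniformly bounded for $C\subset[-1,2]^n$.

**Lemma 4.2.** For $t\in\mathcal T$,

$$\sigma(E_t)\lesssim t^{n-1}\log N,\qquad\int_{E_t}H\,d\sigma\lesssim t^{n-2}\log N. \tag{5}$$

**Proof.** We begin with two local estimates. The map $\pi_s(x)=x+s\nu(x)$ sends $\Sigma$ bijectively onto the parallel surface $\Sigma_s$, with Jacobian at least $1+sH$.

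Let $Z\subset\Sigma\cap J$ be a Borel set, and let $w>0$ satisfy $\operatorname{diam}\nu(Z)\le w$. For $s=r/w$, the set $\pi_s(Z)$ has diameter $\lesssim r$ and lies on a convex surface. Its area is therefore $\lesssim r^{n-1}$. Thus

$$\sigma(Z)\lesssim r^{n-1},\qquad\int_ZH\,d\sigma\lesssim r^{n-2}w. \tag{6}$$

Next, a function $f$ which is smooth and convex near the closed ball $\bar B(z,4\rho)$ satisfies

$$\operatorname{diam}\nabla f(B(z,\rho))\lesssim\rho^{1-n}\int_{B(z,4\rho)}\Delta f. \tag{7}$$

To see this, subtract the tangent function at $z$, so that $f\ge0=f(z)$. The mean $M(s)$ of $f$ over the sphere of radius $s$ about $z$ is convex and nondecreasing, with $M(0)=0$. Convexity and the submean inequality give

$$\rho\sup_{B(z,\rho)}|\nabla f|\le\sup_{B(z,2\rho)}f\lesssim M(4\rho)\le4\rho M'(4\rho).$$

The divergence theorem now yields (7).

Now put $s=r/t^2\le1$ and $\rho=r/(5t)$, so that $4\rho<s$. Choose a maximal $\rho$-separated set $\{z_j\}$ in $\Sigma_s$. The sets

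$$Z_j=\{x\in\Sigma:|\pi_s(x)-z_j|<\rho\}$$

cover $\Sigma$. Let $w_j=\operatorname{diam}\nu(Z_j)$.

The function $d=\operatorname{dist}(\cdot,C)$ is convex, is smooth outside $C$, and satisfies $\nabla d(\pi_s(x))=\nu(x)$. The balls $B(z_j,4\rho)$ have bounded overlap and lie in the shell $\{|d-s|<4\rho\}$. This shell has volume $\lesssim\rho$, and the integral of $\Delta d$ over it is

$$\sigma(\Sigma_{s+4\rho})-\sigma(\Sigma_{s-4\rho})\lesssim\rho.$$

Comparing volumes and applying (7) to $d$, we obtain

$$\#\{z_j\}\lesssim\rho^{1-n},\qquad\sum_jw_j\lesssim\rho^{2-n}. \tag{8}$$

Since $\langle x-y,\nu(x)-\nu(y)\rangle\ge0$ on $\Sigma$, we have

$$|\pi_s(x)-\pi_s(y)|^2\ge|x-y|^2+s^2|\nu(x)-\nu(y)|^2.$$

For $x,y\in Z_j$, it follows that $|x-y|\le r/t$ and $|\nu(x)-\nu(y)|\le t$. Moreover,

$$0\le\langle x-y,\nu(x)\rangle\le\langle x-y,\nu(x)-\nu(y)\rangle\le r.$$

Fix $x\in Z_j$. Every cube $J$ meeting $Z_j\cap E_t$ then meets the set (4) with $\nu=\nu(x)$, and satisfies $\gamma(e_J,\nu(x))\le2t$. By Lemma 4.1, there are $\lesssim\log N$ such cubes. Apply (6) in each of them and sum over $j$ using (8). Since $r/\rho=5t$, this gives (5). □

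For $\mu\in C_c^\infty(R^n)$, define

$$D(\mu)=\sup\Big\{\Big|\int_C\mu\Big|:C\subset R^n\text{ convex}\Big\}.$$

**Theorem 4.1.** Fix $\varepsilon>0$, and let $\lambda=N^{3+\varepsilon}$. For all sufficiently large powers of two $N$, there is $\mu\in C_c^\infty((0,1)^n)$ such that

$$\int\mu=0,\qquad\int\mu^2\gtrsim1,\qquad\|\nabla^j\mu\|_\infty\lesssim\lambda^j\quad(j=0,1,2), \tag{9}$$

$$D(\mu)\lesssim\lambda^{-1}N^{-\min\{3,n-1\}}(\log N)^2. \tag{10}$$

**Proof.** Fix a nonzero real $\chi\in C_c^\infty((0,1)^n)$, and let $\chi_J$ be its translated and dilated copy in $J$. Define

$$\mu=\lambda^{-1}\sum_J\partial_{e_J}\big[\chi_J\sin(\lambda\langle e_J,x\rangle)\big].$$

Its integral is zero, and the derivative bounds follow from $1/r\le\lambda$. On $J$,

$$\mu=\chi_J\cos(\lambda\langle e_J,x\rangle)+O(1/(\lambda r)).$$

Since $\lambda r\to\infty$, we get $\int\mu^2\to\frac12\int\chi^2$. This proves (9).

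To prove (10), we may intersect $C$ with the unit cube and approximate it in measure by smooth convex bodies. So assume that $C$ is as in Lemma 4.2. By the divergence theorem,

$$\int_C\mu=\lambda^{-1}\sum_J\operatorname{Im}\int_\Sigma\chi_J\langle e_J,\nu\rangle\exp(i\lambda\langle e_J,x\rangle)\,d\sigma. \tag{11}$$

Fix $J$, and write $e=e_J$ and $\gamma=\gamma(e,\nu)$. Choose a smooth function $0\le\eta\le1$ which vanishes on $[0,1]$ and equals one on $[2,\infty)$. We split the integral using the factors $1-\eta(\gamma/\tau)$ and $\eta(\gamma/\tau)$. The first part is $\lesssim\sigma(E_{2\tau}\cap J)$ in absolute value.

For the second part, we integrate by parts repeatedly, without ever differentiating the curvature. Regard $x$ and $\nu$ as independent variables, and put

$$X(\nu)=\frac{e-\langle e,\nu\rangle\nu}{\gamma^2},\qquad a_j(x,\nu)=\langle e,\nu\rangle\,\eta(\gamma/\tau)\,(X(\nu)\cdot\nabla_x)^j\chi_J(x).$$

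The products $a_j$ and $a_jX$ are taken to be zero for $\gamma\le\tau$. We have

$$X\perp\nu,\qquad\langle e,X\rangle=1,\qquad|X|=\gamma^{-1},\qquad|\nabla_\nu X|\lesssim\gamma^{-2}.$$

The $\nu$-derivative of $\eta(\gamma/\tau)$ is $\lesssim\gamma^{-1}$. Since $r\tau=N^{-3}$, it follows for each fixed $j$ that

$$|a_j|\lesssim N^{3j},\qquad|\nabla_\nu(a_jX)|\lesssim N^{3j}\gamma^{-2}. \tag{12}$$

Let

$$I_j=\int_\Sigma a_j(x,\nu(x))\exp(i\lambda\langle e,x\rangle)\,d\sigma.$$

The part to be estimated is $I_0$. The field $a_jX\exp(i\lambda\langle e,x\rangle)$ is tangent to the closed surface $\Sigma$, so its surface divergence has integral zero. Differentiation of the exponential contributes $i\lambda I_j$. Differentiation of $a_j$ in $x$ contributes $I_{j+1}$. The remaining term involves the derivative of $\nu(x)$, whose operator norm is at most $H$ by convexity. Hence

$$|i\lambda I_j+I_{j+1}|\lesssim N^{3j}\int_{\Sigma\cap J\cap\{\gamma\ge\tau\}}H\gamma^{-2}\,d\sigma.$$

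Choose an integer $k$ with $\varepsilon k\ge3$. Iterating this inequality for $j<k$ and bounding $I_k$ by (12), we get

$$|I_0|\lesssim\lambda^{-1}\int_{\Sigma\cap J\cap\{\gamma\ge\tau\}}H\gamma^{-2}\,d\sigma+N^{-3}\sigma(\Sigma\cap J).$$

Now sum over $J$ and divide the range of $\gamma$ dyadically. By (5) and (11),

$$\lambda\Big|\int_C\mu\Big|\lesssim\tau^{n-1}\log N+\lambda^{-1}\log N\sum_{t\in\mathcal T}t^{n-4}+N^{-3}.$$

The sum is $\lesssim\tau^{\min\{0,n-4\}}\log N$, and $\lambda^{-1}\le\tau^3$. This proves (10). □

## 5. Series of Quasiconvex Functions

We consider representations on an open ball $B$ of the form

$$F=\sum_{i=1}^\infty\pm q_i,\qquad q_i\text{ quasiconvex},\qquad\sum_{i=1}^\infty\sup_B|q_i|<\infty. \tag{13}$$

Let $\|F\|_{1,\beta}$ be the sum of $\|F\|_\infty$, $\|\nabla F\|_\infty$, and the $\beta$-Hölder seminorm of $\nabla F$. Recall that $\beta_n=\min\{1,(n-1)/3\}$. Let $\mathcal E_n$ be the Fréchet space of functions on $R^n$ with $\|F\|_{1,\beta}<\infty$ for all $0<\beta<\beta_n$.

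**Theorem 5.1.** Let $n\ge2$. The functions in $\mathcal E_n$ which have a representation (13) on some open ball form a set of first category. In particular, for $n\ge4$, there is a function of class $C^{1,\beta}$ for every $\beta<1$ which has no such representation on any ball.

**Proof.** There are countably many rational cubes, and translations and dilations are automorphisms of $\mathcal E_n$. It therefore suffices to treat representations on $(0,1)^n$.

For each nonzero $\mu\in C_c^\infty((0,1)^n)$ with $\int\mu=0$, we have $D(\mu)>0$. Define a continuous linear functional on $\mathcal E_n$ by

$$L_\mu(F)=D(\mu)^{-1}\int F\mu.$$

By (3), every bounded quasiconvex function satisfies

$$\Big|\int q\mu\Big|\le2\sup|q|\;D(\mu).$$

Hence $\sup_\mu|L_\mu(F)|<\infty$ whenever $F$ has a representation (13) on the cube.

Suppose that such functions form a set of second category. By the Banach–Steinhaus theorem, the family $L_\mu$ is equicontinuous. So there are $\beta<\beta_n$ and $K$ with

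$$\Big|\int F\mu\Big|\le K\|F\|_{1,\beta}\,D(\mu) \tag{14}$$

for all $F\in\mathcal E_n$ and all these $\mu$.

Choose $\varepsilon>0$ with $(3+\varepsilon)\beta<3\beta_n$, and take $F=\mu$ from Theorem 4.1. By (9) and interpolation, $\|\mu\|_{1,\beta}\lesssim\lambda^{1+\beta}$. The left side of (14) is bounded away from zero. By (10), the right side is at most a constant times

$$N^{(3+\varepsilon)\beta-3\beta_n}(\log N)^2,$$

which tends to zero. This is a contradiction. The last assertion follows from Baire's theorem. □

**Remark 5.1.** Theorem 5.1 also excludes representations $F+c=\sum_iq_i$ by nonnegative quasiconvex functions, where $c$ is a constant and the series converges only pointwise. Indeed, on a closed cube, $\sup q_i$ is at most the sum of the values of $q_i$ at the vertices. The suprema are therefore automatically summable.

The last assertion of Theorem 5.1 needs a restriction on the dimension. This follows from the classical decomposition into plane waves.

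**Theorem 5.2.** Let $F\in C^{1,\beta}(R^2)$ have compact support, where $1/2<\beta<1$. Then $F$ has a representation (13) on the unit disc, with all signs positive.

**Proof.** The function $F$ lies in the Sobolev space $H^s$ for some $s>3/2$. In particular, $\hat F$ is integrable. Write $F=\sum_{k\ge0}F_k$ by restricting $\hat F$ to $A_0=\{|\xi|<1\}$ and to $A_k=\{2^{k-1}\le|\xi|<2^k\}$, $k\ge1$. Then $\sum_k\|F_k\|_\infty<\infty$.

With $e_\theta=(\cos\theta,\sin\theta)$, Fourier inversion gives

$$F_k(x)=\int_0^\pi w_{k,\theta}(\langle e_\theta,x\rangle)\,d\theta,\qquad w_{k,\theta}(t)=\frac1{4\pi^2}\int_{\rho e_\theta\in A_k}\hat F(\rho e_\theta)\exp(i\rho t)\,|\rho|\,d\rho.$$

The functions $w_{k,\theta}(t)$ are real and smooth in $(\theta,t)$. Put $V_k(\theta)=\int_{-1}^1|w_{k,\theta}'|\,dt$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int_0^\pi V_k\,d\theta\lesssim\Big(\int_{A_k}|\xi|^3|\hat F|^2\,d\xi\Big)^{1/2}\lesssim2^{-k(s-3/2)}\|F\|_{H^s}.$$

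Choose a Riemann sum $S_k$ for the integral representing $F_k$ so that $F_k-S_k$ has $C^2$ norm at most $2^{-k}$ on the disc. Choose it also so that the corresponding Riemann sum of $V_k$ exceeds its integral by at most $2^{-k}$.

By the Jordan decomposition, $S_k-S_k(0)$ is a finite sum of monotone functions of linear forms. These are quasiconvex, and their supremum norms have a finite total over all $k$. The constants $S_k(0)$ are absolutely summable as well.

Finally, $F_k-S_k+K2^{-k}|x|^2$ is convex on the disc for a fixed $K$, and each $-K2^{-k}x_j^2$ is a sum of two monotone functions of $x_j$. All these remaining terms have supremum norm $O(2^{-k})$. □

## 6. Conclusions

The sum and composition rules for $(\alpha,\phi,Q)$-invexity do not extend from equal weights to nearly equal weights. With a free kernel, sums of $n+1$ components satisfying the null space condition already include every $C^1$ function on $R^n$.

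With the kernel $y-x$, the same number of pseudoconvex terms suffices on bounded convex sets when the gradient is Lipschitz. For finite sums, this modulus of continuity is optimal in every dimension $n\ge2$. For series with summable supremum norms, the Hölder exponent one is optimal in every dimension $n\ge4$.

The critical exponent for series is not determined here in dimensions two and three. Our results place it in $[1/3,1/2]$ for $n=2$ and in $[2/3,1]$ for $n=3$.
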